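# Completion of Wide Near-Separable Matrices close to the Low-Degree Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative matrix is separable if its columns lie in the convex hull of $r$ of them. This structure has been proposed as a replacement for low rank in matrix completion, where about $r$ observations per column are otherwise needed. We ask how many observations it saves an efficient algorithm, as a function of the shape of the matrix. For an $m\times n$ matrix with entries in $[0,1]$ and $r\le m\le n$, put
$$\Lambda=r\sqrt{m/n}+r/n^{1/4}.$$
We give a polynomial-time algorithm that uses $r^{o(1)}(1+\Lambda\log m)$ random entries per column. Its expected mean squared error is within any fixed additive tolerance of the best fit by a convex hull of $r$ points. It needs no incoherence, separation or generative model. Conversely, for $n\ge r^2$ and $D$ up to a small power of $r$, polynomial estimators of degree $D$ need $\Lambda/\mathrm{poly}(D)$ entries per column to give this guarantee at a small constant tolerance. The matrices in the lower bound are noisy.

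## Introduction

Matrix completion predicts the missing entries of a matrix from a random sample. A bounded $m\times n$ matrix of rank $r$, with $m\le n$, can be completed to fixed accuracy from $O(r)$ entries per column (Srebro and Shraibman 2005). Extra columns help in learning the column space (Cao, Liang, and Valiant 2023), but each column still has $r$ unknown coefficients.

Yu, Bian, and Tao (2016) proposed separability as a richer assumption. Their phase diagrams suggest that it allows completion from fewer entries, but their theory concerns only the selection of basis columns. Covering arguments show that exhaustive search needs only $O(\log r+rm/n)$ entries per column at fixed accuracy; see Gao et al. (2016) and Klopp et al. (2019) for rates of this type. We ask how much of this saving can be obtained efficiently.

The closest earlier results concern mixtures of $r$ Gaussians. Liu and Li (2022) and Diakonikolas and Kane (2025) cluster such mixtures by compressing high-order moments one factor at a time, from a polynomial number of samples. Tuan and Hiep (2026) use related compressions for density estimation. Even, Giraud, and Verzelen (2025) prove a spectral low-degree barrier for clustering, Carpentier and Verzelen (2026) find a second barrier in moderate dimension, and Even (2026) treats missing data. The two terms of $\Lambda$ are the counterparts of these two barriers.

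However, a separable matrix need not have clusters. Its columns can be distinct, unseparated points of an ill-conditioned simplex, and their $q$-th tensor powers can span about $r^q/q!$ dimensions. In this paper we show that, up to a factor $r^{o(1)}\log m$, arbitrary convex combinations can be handled at the rate $1+\Lambda$.

* Theorem 1 gives the algorithm, for every matrix in $[0,1]^{m\times n}$ with $r\le m\le n$. In particular, $r^{o(1)}$ entries per column give fixed accuracy once $n\ge mr^2\log^2m+r^4\log^4m$.
* Theorem 2 shows that, on noisy matrices with $n\ge r^2$, neither term of $\Lambda$ can be removed by low-degree polynomial estimators.

Several ideas are borrowed. The nested compression comes from Liu and Li and has the tensor-train form of Oseledets (2011). Bhaskara and Tai (2019) used correlations between residuals and unknown atoms for fully observed data. Barak, Kelner, and Steurer (2015) used random contractions of moments. The lower bound rests on an inequality of Schramm and Wein (2022), and on moment matching in the spirit of Diakonikolas, Kane, and Stewart (2017). The new steps are a sample bound for compression without a rank assumption, a filter that decodes a single column, and a bounded hard instance with uncorrelated rows.

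The next two sections give the model and the algorithm. The lower bounds follow.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. We write $\operatorname{avg}$ for the average over columns $j$. The letter $C$ denotes absolute constants that may change between occurrences. Running times count arithmetic operations, random draws and eigendecompositions.

## Matrix Completion Model

**Definition 1** (Separable Error). *For $X\in[0,1]^{m\times n}$, let*
$$\operatorname{err}_r(X)=\min\Big\{\tfrac1{mn}\|X-ZF\|_F^2:\ Z\in[0,1]^{m\times r},\ F\ge0,\ F^T\mathbf 1_r=\mathbf 1_n\Big\}.$$

If $X$ is separable with at most $r$ basis columns, then $\operatorname{err}_r(X)=0$. Throughout, $2\le r\le m\le n$.

**Condition 1** (Uniform Sampling). *Each entry belongs to the observed set $\Omega$ independently with probability $\rho$.*

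**Condition 2** (Sampling Rate). *For an accuracy $0<\varepsilon\le1/2$, an integer $q\ge2$ and a large absolute constant $C_1$,*
$$\rho m\ \ge\ C_1\,q^2r^{2/q}\varepsilon^{-8}\big(1+\varepsilon^{-9q}\Lambda\log m\big).$$

**Remarks.** Separability matters because the vertices are columns of $X$, and are therefore bounded. Nonnegative rank $r$ alone gives no saving (Proposition 4).

We aim at approximate completion by necessity. Even with a known, affinely independent basis, a column with positive weights is not determined by fewer than $r-1$ entries.

## Optimisation

We keep an estimate of every column and improve all estimates in rounds. Each round learns from the residuals of all columns, and then builds a separate linear filter for each one. With $C_0$ a large absolute constant, set
$$\beta=\varepsilon^q,\quad K=\lceil r/\beta^2\rceil,\quad T=\lceil r^{1/q}\varepsilon^{-4}\rceil,\quad h=\lceil C_0\beta^{-9}\Lambda\log m\rceil,\quad b=Th,\quad \tau=1/b.$$
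Note that $2^q\le1/\beta$.

A *batch* is a uniformly random set of $b$ entries of one column. We use $(q+1)^2T$ independent batches per column, hence at most $k=(q+1)^2T^2h$ entries. Condition 2 gives $\rho m\ge2k$.

If a column has at least $k$ observations, its batches can be simulated exactly. Draw independent $b$-subsets of $[m]$, and map their union into the observed positions by a uniformly random injection. The observed positions are themselves uniform, so the images are again independent uniform subsets.

A column has fewer than $k$ observations with probability at most $e^{-\rho m/8}\le\varepsilon$. We fill such columns with zeros. With probability at least $1-2\varepsilon$, at least half of the columns remain. At a cost of $3\varepsilon$ in the error, we condition on the remaining set and treat it as the whole matrix. Halving $n$ affects only constants below.

Rescale the columns as $x_j=X_j/\sqrt m$. Their estimates $y_j$ lie in the box $[0,m^{-1/2}]^m$, and their residuals are $v_j=x_j-y_j$. A batch $I$ gives a *copy* $g=\frac mb\sum_{i\in I}(v_j)_ie_i$ of the residual, which satisfies
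$$\mathbb Eg=v_j,\qquad \operatorname{Cov}(g)\preceq\tau I,\qquad \|g\|^2\le m/b.\tag{1}$$
Every copy uses a fresh batch. The next three subsections describe one round, conditionally on the earlier rounds.

### Spectral Selection of Subspaces

**Proposition 1** (Discarded Directions). *Let $g_j,g_j'\in\mathbb R^d$, $j\in[n]$, be independent. Suppose $g_j$ and $g_j'$ have the same law, with mean $a_j$ and $\|g_j\|^2\le L$. Put $\Sigma=\operatorname{avg}a_ja_j^T$. Suppose that $W\succeq\Sigma$, that $\operatorname{avg}\mathbb Eg_jg_j^T\preceq W+\sigma I$, and that for some $0<\theta\le1$,*
$$n\ge C\theta^{-2}KL(1+K\sigma)\log(2d/\beta).\tag{2}$$
*Let $\widehat\Sigma$ be the symmetric part of $\operatorname{avg}g_jg_j'^T$, and let $Q_t$ project onto the orthogonal complement of its top $t$ eigenvectors. With probability at least $1-\beta$, for every $t\ge1$,*
$$Q_t\Sigma Q_t\preceq\theta\,Q_tWQ_t+2\big(\operatorname{tr}W/t+1/K\big)I.$$

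*Proof.* We use the matrix Bernstein inequality (Tropp 2012). If independent centred $d\times d$ matrices satisfy $\|Y_j\|\le B$, and both $\sum\mathbb EY_jY_j^T$ and $\sum\mathbb EY_j^TY_j$ have norm at most $V$, then
$$\Pr\Big(\big\|\textstyle\sum Y_j\big\|\ge\theta\Big)\le2d\exp\Big(-\frac{\theta^2/2}{V+B\theta/3}\Big).$$
Take $R=(W+I/K)^{-1/2}$ and $Y_j=R(g_jg_j'^T-a_ja_j^T)R/n$. Since $\|Rg_j\|^2\le KL$, we may use $B=2KL/n$ and $V=KL(1+K\sigma)/n$. Thus, with probability at least $1-\beta$,
$$\pm(\widehat\Sigma-\Sigma)\preceq\theta(W+I/K).$$
Then $\widehat\Sigma\preceq2W+I/K$, so its $(t+1)$-th eigenvalue is at most $2\operatorname{tr}W/t+1/K$. Combine this with $\Sigma\preceq\widehat\Sigma+\theta W+I/K$. ∎

Apply the proposition to two copies of each residual, with $W=\Sigma=\operatorname{avg}v_jv_j^T$, $\theta=1/2$, $L=m/b$ and $\sigma=\tau$. Inequality (2) holds because $m\le n$ and
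$$K/b\le\frac{2\beta^7\sqrt{n/m}}{C_0\log m}.$$
Let $P_0$ project onto the top $h$ eigenvectors and $P_1$ onto eigenvectors $h+1,\dots,K$, as far as they exist. Let $P_2=I-P_0-P_1$ and $u_j=P_1v_j$. With probability at least $1-\beta$,
$$\operatorname{avg}u_ju_j^T\preceq\frac8hI,\qquad P_2\Sigma P_2\preceq\frac8KI.\tag{3}$$

The part $P_0v_j$ has few enough dimensions to be estimated directly. The part $P_2v_j$ is, on average, nearly orthogonal to any $r$ given vectors. It remains to treat $u_j$, which lies in $\mathcal H=\operatorname{range}P_1$.

If $\mathcal H=\{0\}$, we skip the next two steps and set $G_j=0$ below. Otherwise $h<K$ and $\dim\mathcal H\le K$. Copies of $u_j$ are obtained by applying $P_1$ to copies of $v_j$.

### Compression of Tensor Powers

We build maps $A_l$ on $\mathcal H^{\otimes l}$, each with at most $K$ orthonormal rows. Start with $A_1=I$. For $l=2,\dots,q$, do the following.

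1. For each column, take $l$ copies of $u_j$ and form $\widehat\psi_j=A_{l-1}(g_1\otimes\dots\otimes g_{l-1})\otimes g_l$. Form $\widehat\psi_j'$ from $l$ further copies.
2. Replace by zero any of these vectors whose squared norm exceeds $L=4K^2/(\beta^4h^2)$.
3. Let the rows of $B_l$ be the top $K$ eigenvectors of the symmetric part of $\operatorname{avg}\widehat\psi_j\widehat\psi_j'^T$, or all of them if there are fewer. Set $A_l=B_l(A_{l-1}\otimes I)$.

Only the $B_l$ are stored. Write $A=A_q$. This map may lose most of the norm of $u_j^{\otimes q}$, but it keeps the part that any $r$ vertices can see.

**Proposition 2** (Compression Property). *Assume (3). For any $z_1,\dots,z_r$ in the unit ball of $\mathcal H$,*
$$\mathbb E\operatorname{avg}\max_s\big|\langle z_s,u_j\rangle^q-\langle Az_s^{\otimes q},Au_j^{\otimes q}\rangle\big|\le6q\beta.$$

*Proof.* Put $\phi_l(u)=A_lu^{\otimes l}$, $\psi_l(u)=\phi_{l-1}(u)\otimes u$ and $Q=I-B_l^TB_l$. Then
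$$\langle\phi_{l-1}(z),\phi_{l-1}(u)\rangle\langle z,u\rangle=\langle\phi_l(z),\phi_l(u)\rangle+\langle Q\psi_l(z),\psi_l(u)\rangle.$$
Let $\Pi_l$ project onto the span of the $r$ vectors $Q\psi_l(z_s)$. By telescoping, the maximum in the statement is at most $\sum_{l=2}^q\|\Pi_l\psi_l(u_j)\|$. We bound each term, conditionally on $A_{l-1}$.

*Second moments.* By (1), the second moment matrix of $g_1\otimes\dots\otimes g_l$ is at most $(u_ju_j^T+\tau I)^{\otimes l}$. Expand this product.

* A term with at least two factors $\tau I$ is at most $\tau^2I$.
* In a term with exactly one such factor, bound all but one of the factors $u_ju_j^T$ by $I$. By (3), the average of the term over $j$ is at most $(8\tau/h)I$. This is the reason for removing the range of $P_0$.

Hence, both before and after truncation,
$$\operatorname{avg}\mathbb E\widehat\psi_j\widehat\psi_j^T\preceq\operatorname{avg}\psi_l(u_j)\psi_l(u_j)^T+\sigma I,\qquad\sigma=\frac8{\beta h^2}.$$

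*Truncation.* Before truncation, $\widehat\psi_j$ has mean $\psi_l(u_j)$, and its second moment in any unit direction is at most $2^q\le1/\beta$. Since $A_{l-1}$ has at most $K$ rows, the same expansion gives
$$\mathbb E\|\widehat\psi_j\|^2\le(1+2^{l-1}\tau K)(1+\tau K)\le\frac{4K^2}{\beta h^2}=\beta^3L.$$
Truncation therefore occurs with probability at most $\beta^3$. By Cauchy–Schwarz, the mean $a_j$ of the truncated vector satisfies $\|a_j-\psi_l(u_j)\|\le\beta$.

*Concentration.* Apply Proposition 1 with $\theta=\beta^2$, $t=K$, $d\le K^2$ and
$$W=\operatorname{avg}\big(a_ja_j^T+\psi_l(u_j)\psi_l(u_j)^T\big),\qquad\operatorname{tr}W\le3.$$
The right side of (2) is at most
$$C\beta^{-18}\Big(\frac{r^3}{h^2}+\frac{r^4}{h^4}\Big)\log m.$$
This is at most $n$, by the choice of $h$ and because $r\le m$. The range of $\Pi_l$ lies in that of $Q$ and has dimension at most $r$. So, with probability at least $1-\beta$,
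$$\operatorname{avg}\|\Pi_la_j\|^2\le3\beta^2+8r/K\le11\beta^2.$$
Adding the bias and the failure probability gives $\mathbb E\operatorname{avg}\|\Pi_l\psi_l(u_j)\|\le(\sqrt{11}+2)\beta\le6\beta$. ∎

### Randomised Filter for a Single Column

We next turn a large value of $\|Au^{\otimes q}\|$ into directions that correlate with $u$. Take $q$ copies of $u$, and add an independent $N(0,\tau I)$ vector in $\mathcal H$ to each. Call the results $\tilde g_1,\dots,\tilde g_q$.

Let $S_l$ be the tensor obtained from $A$ by inserting $\tilde g_1,\dots,\tilde g_l$ in its first $l$ arguments. It is almost surely nonzero. Regarding $S_{l-1}$ as a linear map of its next argument, define
$$G^{(l)}=\frac{S_{l-1}^TS_{l-1}}{\|S_{l-1}\|_F^2},\qquad G=\frac1q\sum_{l=1}^qG^{(l)}.\tag{4}$$
Thus $G\succeq0$ and $\operatorname{tr}G=1$. We extend $G$ by zero outside $\mathcal H$.

The tensors need not be written down. Put $B_{l,i}w=B_l(w\otimes e_i)$ for an orthonormal basis $(e_i)$ of $\mathcal H$. Let $E_q=I$ and $E_{l-1}=\sum_iB_{l,i}^TE_lB_{l,i}$. Inserting any $p_1,\dots,p_l$ in $A$ leaves a tensor of squared norm $w^TE_lw$, where $w=A_l(p_1\otimes\dots\otimes p_l)$. This computes (4) in time polynomial in $K$ and $q$.

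**Proposition 3** (Filter Property). *For fixed $A$ and $\|u\|\le1$,*
$$\|Au^{\otimes q}\|^{2/q}\le CK^{1/q}\big(\mathbb E\,u^TGu+2\tau\big).$$

*Proof.* We start with a scalar inequality. Let $\xi$ have mean $\mu\neq0$ and variance at most $s^2$, with $s>0$. Let $N$ be an independent standard Gaussian. Then
$$\mathbb E\log|\xi+sN|\ge\log|\mu|-C.\tag{5}$$
Indeed, $\mathbb E\log|t+N|-\log\max(|t|,1)$ is continuous in $t$ and tends to zero at infinity, so it is bounded below. The left side of (5) is thus at least $\mathbb E\log\max(|\xi|,s)-C$. Also
$$|\mu|\le\max(|\xi|,s)\,\big(1+|\xi-\mu|/s\big),$$
and the last factor has expected logarithm at most $\log2$. This proves (5).

We may assume $Au^{\otimes q}\ne0$. Let $w$ be the unit vector in its direction, and put
$$\alpha_l=\big\langle w,A(\tilde g_1\otimes\dots\otimes\tilde g_l\otimes u^{\otimes(q-l)})\big\rangle.$$
Given the earlier copies, $\alpha_l=\langle p,\tilde g_l\rangle$ for a vector $p$ with $\langle p,u\rangle=\alpha_{l-1}$. Applying (5) with $s=\sqrt\tau\|p\|$ at each step yields
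$$\mathbb E\log\alpha_q^2\ge\log\|Au^{\otimes q}\|^2-Cq.$$

On the other hand, given the earlier copies, $\|S_l\|_F^2$ has mean at most $\|S_{l-1}\|_F^2(u^TG^{(l)}u+2\tau)$. Since $\|A\|_F^2\le K$, Jensen's inequality gives
$$\mathbb E\log\|S_q\|_F^2\le\log K+q\log\big(\mathbb E\,u^TGu+2\tau\big).$$
Finally $|\alpha_l|\le\|S_l\|_F$ for every $l$. This makes all the logarithms integrable, and for $l=q$ it joins the two bounds. ∎

### Updating the Completion

> **Algorithm 1** Completion by Residual Filtering
>
> **Input:** the observed entries, $r$, $\varepsilon$, $q$
>
> Set all $y_j=0$. Repeat for $T$ rounds:
>
> 1. Compute $P_0$ and $P_1$ from copies of the residuals.
> 2. Compute the compression $A$.
> 3. For each $j$, compute $G_j$ from copies of $u_j$ by (4), and set $H_j=\frac13(y_jy_j^T+P_0+G_j)$.
> 4. For each $j$, take a new copy $g$ of $v_j$. Replace $y_j$ by the projection of $y_j+H_jg$ onto $[0,m^{-1/2}]^m$.
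>
> **Output:** $\widehat X_j=\sqrt m\,y_j$, taken at the start of a uniformly random round.

Each round uses at most $2+\sum_{l=2}^q2l+q+1=(q+1)^2$ batches per column, as claimed.

**Theorem 1** (Completion by Residual Filtering). *Let $2\le r\le m\le n$ and $X\in[0,1]^{m\times n}$. Under Conditions 1 and 2, Algorithm 1 runs in time polynomial in $n$ and $\varepsilon^{-q}$, and*
$$\frac1{mn}\mathbb E\|\widehat X-X\|_F^2\le\operatorname{err}_r(X)+C\varepsilon.$$

*Proof.* All stored matrices have dimensions at most $\max(m,K^2)$, and $q,T\le m$ by Condition 2. This gives the running time.

We drop the index $j$. We have $0\preceq H\preceq I$ and $\|H\|_F^2\le\operatorname{tr}H\le h$. The box contains $x$, so projecting onto it cannot increase the error. By (1), the next residual $v^+$ satisfies
$$\mathbb E\big[\|v^+\|^2\mid v,H\big]\le\|(I-H)v\|^2+\tau h\le\|v\|^2-v^THv+1/T.$$
Let $\overline{\mathbb E}$ denote the expectation averaged over columns and rounds. Summing over rounds gives
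$$\overline{\mathbb E}\big[\langle v,y\rangle^2+\|P_0v\|^2+u^TGu\big]\le6/T.\tag{6}$$

Take the optimal $Z,F$ in Definition 1. Let $z_s$ be the columns of $Z/\sqrt m$, and let $x^*$ be the convex combination of them assigned to $x$. A linear function on a convex hull is maximised at a vertex. Hence
$$\|v\|^2=\langle v,x-x^*\rangle+\langle v,x^*\rangle-\langle v,y\rangle\le\tfrac12\|v\|^2+\tfrac12\|x-x^*\|^2+\max_s|\langle v,z_s\rangle|+|\langle v,y\rangle|.$$
By (6), $\overline{\mathbb E}|\langle v,y\rangle|\le C\varepsilon$. It remains to show that $\overline{\mathbb E}\max_s|\langle v,z_s\rangle|\le C\varepsilon$.

Rounds in which (3) fails contribute at most $\beta\le\varepsilon$. In the other rounds, write $v=P_0v+P_2v+u$. The first part contributes at most $\sqrt{6/T}\le C\varepsilon$ by (6). The second contributes at most $\sqrt{8r/K}\le C\varepsilon$, by (3) and a sum of squares over $s$.

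For the third part, apply Proposition 2 to the vectors $P_1z_s$. The function $t\mapsto t^{1/q}$ is subadditive and concave, so the contribution is at most
$$\overline{\mathbb E}\|Au^{\otimes q}\|^{1/q}+(6q\beta)^{1/q}.$$
The last term is at most $C\varepsilon$. By Proposition 3 and (6), the first is at most $C(K^{1/q}/T)^{1/2}\le C\varepsilon$. ∎

**Remarks.** For fixed $\varepsilon$, take $q=2+\lfloor\sqrt{\log r}\rfloor$. The algorithm then runs in polynomial time and needs
$$e^{O(\sqrt{\log r})}(1+\Lambda\log m)$$
entries per column.

Alternatively, fix $0<\gamma\le1$ and take $q=2+\lfloor\gamma\log r/(9\log(1/\varepsilon))\rfloor$. The time is then polynomial in both $n$ and $1/\varepsilon$, and it suffices that
$$\rho m\ge C\varepsilon^{-44/\gamma}(\log r)^2\,(1+r^\gamma\Lambda\log m).$$

## Phase Transition Analysis

### Limits for All Estimators

**Proposition 4.** *Under Condition 1, a worst-case expected mean squared error below $1/8$ requires $\rho m>r/4$ for binary matrices of nonnegative rank at most $r$. It requires $\rho m>\lfloor\log_2r\rfloor/4$ for binary separable matrices with at most $r$ basis columns. Both bounds hold for every $n$.*

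*Proof.* Split the rows into $d$ blocks of size at most $2m/d$. Give each column an independent fair bit on each block. A block of a column is entirely unobserved with probability at least $1-2\rho m/d$, so every estimator has error at least $\frac14(1-2\rho m/d)$. For $d=r$, the nonnegative rank is at most $r$. For $d=\lfloor\log_2r\rfloor$, there are at most $r$ distinct columns. ∎

### Limits for Low-Degree Estimators

An estimator has *degree $D$* if each output entry is a polynomial of degree at most $D$ in the observed values. Its coefficients may depend arbitrarily on $\Omega$. Lower bounds for this class are a standard form of evidence for computational hardness, but they do not cover all polynomial-time algorithms.

Let $d=\lfloor r/2\rfloor$. We use two random matrices, one for each term of $\Lambda$. In both, $Z$ is a sign matrix with $d$ columns, and $\xi$ is a matrix with entries in $[-1,1]$ whose columns are i.i.d. given $Z$. Given $\xi$, the entries $X_{ij}$ are independent Bernoulli variables with means $\frac12+\frac14\xi_{ij}$. For a set $S$ of rows, define the *overlap*
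$$o_S=\frac1d\sum_{s=1}^d\prod_{i\in S}Z_{is}.$$

**Matrix A.** Take $Z$ uniform in $\{\pm1\}^{m\times d}$. Each column of $\xi$ is a uniformly chosen column of $Z$, multiplied by a random sign.

**Matrix B.** Take $Z$ uniform in $\{\pm1\}^{d\times d}$, conditioned on
$$\|Z\|\le6\sqrt d\quad\text{and}\quad|o_{ii'}|\le d^{-1/3}\ \text{ for all }i\ne i'.\tag{7}$$
By Hoeffding's inequality and $\frac14$-nets of size $9^d$, the event (7) fails with probability at most $e^{-d/10}+d^2e^{-d^{1/3}/2}$.

Let $\Gamma$ have unit diagonal and off-diagonal entries $-\operatorname{arcsinh}(o_{ii'}/40)$. Since $|\operatorname{arcsinh}t-t|\le|t|^3$, the matrix $\Gamma$ is within $40^{-3}$ in operator norm of
$$I-\tfrac1{40}(ZZ^T/d-I)\succeq I/8.$$
So $\Gamma$ is a covariance matrix.

With probability $\omega=1/(1+40e)$, a column of $\xi$ is drawn as in Matrix A. Otherwise it is $(\sin w_i)_{i\le d}$ with $w\sim N(0,\Gamma)$. Since $\mathbb E[\sin w_i\sin w_{i'}]=e^{-1}\sinh\Gamma_{ii'}$, the correlations from the two kinds of column cancel exactly:
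$$\mathbb E[\xi_{ij}\xi_{i'j}\mid Z]=\omega\,o_{ii'}-\frac{1-\omega}{40e}\,o_{ii'}=0\qquad(i\ne i').\tag{8}$$

We view a set $\mathcal E$ of positions as a bipartite graph on rows and columns. Write $\kappa(\mathcal E)$ for the joint cumulant of the entries of $\xi$ in $\mathcal E$. Put $\delta=2$ for Matrix A and $\delta=4$ for Matrix B.

**Proposition 5** (Cumulant Bound). *Let $d$ exceed an absolute constant, and let $\mathcal E$ have $t\le d^{1/24}$ edges and $c$ columns. Then $\kappa(\mathcal E)=0$ unless every row of $\mathcal E$ has degree at least $2$ and every column has degree at least $\delta$. In all cases,*
$$|\kappa(\mathcal E)|\le t^{Ct}d^{1-c}.$$

*Proof.* The law of $\xi$ is invariant under changing the sign of a row. So a nonzero cumulant requires even row degrees.

By the law of total cumulance, $\kappa(\mathcal E)$ is a sum over partitions of $\mathcal E$. Each summand is the joint cumulant, over $Z$, of the conditional cumulants of the blocks. A conditional cumulant vanishes unless its block lies in one column and has even size. For Matrix B it also vanishes at size two, by (8). This proves the first claim, and shows that every contributing partition has at least $c$ blocks.

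Next expand the conditional moments in the overlaps. A signed column of $Z$ has moment $o_S$ on a set $S$ of even size. For the other columns,
$$\mathbb E\Big[\prod_{i\in S}\sin w_i\,\Big|\,Z\Big]=(2\sqrt{-1})^{-|S|}\sum_{\eta\in\{\pm1\}^S}\Big(\prod_i\eta_i\Big)e^{-\eta^T\Gamma_{SS}\eta/2},$$
which is a power series in the pair overlaps. Replace its coefficients by their absolute values, and each overlap by $t^{-2}$. The result is at most $\exp\big(\frac{t^2}2\arcsin\frac1{40t^2}\big)\le2$.

The formula for a cumulant of order $\ell$ in terms of moments has absolute coefficients summing to at most $\ell^\ell$. There are at most $t^t$ partitions of $\mathcal E$. Multilinearity therefore gives
$$\kappa(\mathcal E)=\sum_\nu a_\nu\kappa_\nu,\qquad\sum_\nu|a_\nu|\,t^{-2N_\nu}\le t^{3t}.\tag{9}$$
Here $\kappa_\nu$ is a joint cumulant of $\ell$ monomials in the overlaps, with $c\le\ell\le t$ and total degree $N_\nu$. At most $t$ of their factors are not pair overlaps.

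Terms with $N_\nu\ge6t$ occur only for Matrix B. For these, (7) gives $|\kappa_\nu|\le t^td^{-(N_\nu-t)/3}$. By (9) and $t^2\le d^{1/12}$, their absolute values sum to at most $t^{4t}d^{-t}$. This also justifies the expansion.

Now let $N=N_\nu<6t$. The event (7) fails with probability at most $d^{-t}$, so removing the conditioning changes $\kappa_\nu$ by at most $2t^{t+1}d^{-t}$. The columns of $Z$ are then independent.

Write each of the $N$ overlaps as an average over its own uniform label $s\in[d]$. For fixed labels, the cumulant is at most $t^t$ in absolute value, and it vanishes unless shared labels connect all $\ell$ monomials. Connection requires a forest of $\ell-1$ equalities between labels. This has probability at most
$$(N^2/d)^{\ell-1}\le(36t^2/d)^{c-1}.$$
By (9), the absolute coefficients of these terms sum to at most $t^{15t}$. The bound follows. ∎

**Theorem 2** (Low-Degree Threshold). *There are absolute constants $C_2,c_0>0$ with the following property. Let $D\ge1$, $(2D)^{C_2}\le r\le m\le n$ and $n\ge r^2$. Suppose that Condition 1 holds with*
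$$\rho m\le(2D)^{-C_2}\Lambda.$$
*Then there is a random $X\in\{0,1\}^{m\times n}$ for which every estimator of degree $D$ satisfies*
$$\frac1{mn}\mathbb E\|\widehat X-X\|_F^2\ge\mathbb E\operatorname{err}_r(X)+c_0.$$

*Proof.* If $r\sqrt{m/n}\ge\Lambda/2$, use Matrix A and put
$$m'=m,\qquad\rho'=\rho,\qquad\vartheta=\rho\sqrt{mn}/d.$$
Otherwise use Matrix B, and repeat each row of $X$ at most $2m/d$ times to obtain $m$ rows. Each entry of the original matrix is then observed independently, with probability at most $\rho'$, where we put
$$m'=d,\qquad\rho'=2\rho m/d,\qquad\vartheta=\rho'n^{1/4}.$$
In both cases $\rho'\le\vartheta\le12(2D)^{-C_2}$.

Use the $2d$ vertices $\frac12\mathbf 1\pm\frac14Z_s$. A column generated from a vertex has expected mean squared distance $3/16$ from it. Every other column has mean squared distance $1/4$ from the centre of the hull. Hence
$$\mathbb E\operatorname{err}_r(X)\le\tfrac14-\tfrac\omega{16}.\tag{10}$$

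We use the following inequality of Schramm and Wein (2022, Sections 2.3 and 2.5). Let $Y_e$ be conditionally independent Bernoulli variables with random means $p_e\in[\tau_0,\tau_1]\subset(0,1)$, and let $x$ be a function of the signal. Then every polynomial $f$ of degree at most $D$ satisfies
$$\big(\mathbb E[f(Y)x]\big)^2\le\mathbb E[f(Y)^2]\sum_{|\alpha|\le D}\frac{\kappa\big(x,(p_e)_{e\in\alpha}\big)^2}{(\tau_0(1-\tau_1))^{|\alpha|}},$$
where $\alpha$ ranges over sets of observed coordinates and $\kappa$ is the joint cumulant. If $x$ also depends on unobserved means, replacing it by its conditional expectation given the observed means changes neither side.

Fix a position $e_0$, and condition on a mask with $e_0\notin\Omega$. Take $x=\xi_{e_0}$, $\tau_0=1/4$ and $\tau_1=3/4$. The sum above becomes
$$R_\Omega=\sum_{\alpha\subseteq\Omega,\ |\alpha|\le D}\kappa(\alpha\cup\{e_0\})^2.$$
Applying the inequality to $f=2\widehat X_{e_0}-1$ shows that the conditional error at $e_0$ is at least $\frac14-\frac1{16}R_\Omega$.

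By Proposition 5, a contributing graph with $t\le D+1$ edges has $p\le t/2$ rows and $2\le c\le t/\delta$ columns. At most $m'^{\,p-1}n^{c-1}t^{2t}$ such graphs contain $e_0$. Since $n\ge d^2$,
$$\mathbb E\big[R_\Omega\mathbf 1_{e_0\notin\Omega}\big]\le\sum_{t=2\delta}^{D+1}t^{Ct}\,\rho'^{\,t-1}\,m'^{\,t/2-1}\,(n/d^2)^{t/\delta-1}.$$
Apart from $t^{Ct}$, the summand equals $\rho'\vartheta^{t-2}$ for Matrix A. For Matrix B it equals $d\rho'^3\vartheta^{t-4}$, and $d\rho'^2\le\vartheta^2\le1$. In both cases it is at most $\rho'\vartheta^{t/2}$, so the sum is at most $\rho'$ when $C_2$ is large.

Every entry therefore has expected squared error at least $\frac14-\rho'$. Enlarge $C_2$ so that $\rho'\le\omega/32$. Comparison with (10) proves the theorem with $c_0=\omega/32$. ∎

## Conclusions

For bounded matrices with $r\le m\le n$, separability lowers the cost of efficient completion at fixed accuracy from order $r$ to
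$$r^{o(1)}\Big(1+\big(r\sqrt{m/n}+r/n^{1/4}\big)\log m\Big)$$
entries per column, a saving whenever the matrix is sufficiently wide. The algorithm obtains it without identifying the basis columns. For $n\ge r^2$, both terms are necessary for low-degree estimators, up to $r^{o(1)}\log m$ and a power of the degree.

The matrices in Theorem 2 are noisy. Whether both barriers persist for exactly separable, noiseless matrices remains open, as does the optimal rate for $n<r^2$. Our results are asymptotic, and we have not tested the algorithm on data.
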